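# Sharp Limits of Direct Ensemble Estimation of Density Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract—** Divergences between two densities on $\mathbb R^d$ can be estimated directly from nearest neighbor statistics, with a weighted ensemble removing the bias. We study when this gives the parametric mean squared error (MSE) $O(N^{-1})$. Under a moment condition on how the densities approach zero, which Gaussians satisfy, an ensemble over sample sizes estimates each asymptotic $k$-NN error at this rate as soon as the smoothness $s$ exceeds $d/4$. This is half the smoothness previously required. For compactly supported $s$-smooth densities that may vanish, and $d\ge5$, the best worst-case MSE exponent of error-rate ensembles with deterministic, polynomially bounded weights is $\min\{2s/(s+d),\,6/(d+2)\}$. Two members attain this exponent, and even infinite smoothness does not restore the parametric rate. Finally, we consider all estimators that average a polynomially bounded function of the distances and labels of $N^\kappa$ neighbors. For $d\ge10$ and functionals given by a non-affine $C^2$ function of the posterior, we find an exact threshold $\kappa_d>1-6/(d+1)$. Below it, the parametric rate cannot hold uniformly at any smoothness. Above it, that rate is attained for sufficiently smooth densities.

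## I. Introduction

Divergences, error probabilities and related density functionals are used to compare classes, select features and benchmark classifiers. A nonparametric estimator either reconstructs the densities first or works directly with a neighborhood graph. Direct estimators are simple, but their bias typically decays like $N^{-2/d}$. The usual remedy is a weighted ensemble that cancels the leading bias terms [1]–[5]. Wisler, Moon and Berisha [6] proposed a particularly simple version. They use the error rates of $k$-NN classifiers as basis functions and extrapolate each of them over the training size, relying on the bias expansions developed in [7]–[9]. They state that the parametric rate follows in every dimension for compactly supported densities that have $\lceil d/2\rceil$ derivatives and vanish near the boundary. We settle two questions raised by this claim.

The first concerns smoothness. The guarantees in [1]–[6] ask for smoothness at least $d/2$. The classical threshold for integral functionals is $d/4$, and it is reached by estimators that correct a pilot density estimate [10], [11]. Theorem 1 shows that the ensemble of [6] works for every $s>d/4$ under a moment condition, because the bias expansion of the $k$-NN error holds to twice the order of smoothness. This doubling is known for the integrated square of a density [12].

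The second concerns zeros of the densities. The expansions in [8], [9] assume that the mixture density is bounded below on its support, and this hypothesis is missing from [6]. Other ensemble theories also bound the density below, or control its derivatives relative to its value [5]. Without such conditions, entropy has minimax exponent $\min\{1/2,\,s/(s+d)\}$ in root MSE for $s\le2$ [13], and a fixed-$k$ estimator nearly attains it [14]. One might hope that enough smoothness makes the conditions unnecessary. Theorem 2 shows that it does not when $d\ge5$. For error-rate ensembles with deterministic, polynomially bounded weights, the exponent stops improving at $3/(d+2)$. The guarantee in [6] therefore fails under its assumptions as stated. Theorem 3 extends the obstruction to averages of arbitrary, polynomially bounded functions of neighbor distances and labels. For $d\ge10$ and smooth functionals, it determines how many neighbors are needed to overcome it.

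## II. Nearest Neighbor Basis Functions

Let $(X,Y)\sim P$, with $X\in\mathbb R^d$ and $Y\in\{0,1\}$. We absorb the priors into the class densities $f_0,f_1$. Thus $f=f_0+f_1$ is the density of the law $\mu$ of $X$, and $\eta=f_1/f$ is the posterior. The target is
$$G(P)=\int g(\eta)f\,dx ,$$
where $g$ is continuous on $[0,1]$. We call $g$ *curved* if it has a continuous nonzero second derivative on some interval. This covers the Hellinger distance, the mutual information and every non-affine polynomial.

For odd $k$, let $R_k(M)$ be the expected error of the Euclidean $k$-NN classifier trained on $M$ samples. It converges to $R_k(\infty)=\int r_k(\eta)f\,dx$, where $r_k$ is a non-affine polynomial [15]. Let $\hat R_k(M)$ be the error rate of this classifier on $N$ held-out samples. The ensemble of [6] is
$$\Phi_k=\sum_i w_i\hat R_k(\lfloor l_iN\rfloor),\qquad 0<l_i\le1. \tag{1}$$
Upper bounds for $\Phi_k$ carry over to every fixed finite combination of the basis functions $r_k$.

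Our lower bounds apply to two larger classes. In both, the weights are deterministic and may depend on $N,d,s,g$. Their absolute sum is at most a fixed power of $N$.

- An *error-rate ensemble* is a constant plus a weighted sum of unbiased estimates of the $R_k(M)$, over any odd $k\le M\le N$.
- A *$K$-neighbor estimator* is a weighted sum of unbiased estimates of *$K$-neighbor means*
$$\mathbb E\,\xi\big(Y,D_1,Y_{(1)},\dots,D_k,Y_{(k)}\big),\qquad |\xi|\le1,\quad k\le\min(K,M),\quad M\le N. \tag{2}$$
Here $\xi$ is any measurable function. The variables $D_i$ and $Y_{(i)}$ are the distance and label of the $i$th nearest neighbor of $X$ among $M$ independent samples.

Up to truncation and the way the classes are sampled, the estimators of [2]–[5] are of the second kind. Those of [2], [4] use about $\sqrt N$ neighbors.

The Hölder norm $\|u\|_s$ is the maximum of the sup norms of the derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder constants of the highest of these. Let $\mathcal F_s$ contain the distributions whose $f_0,f_1$ vanish outside the unit ball and satisfy $\|f_y\|_s\le L$ on $\mathbb R^d$. The bound $L$ is fixed and sufficiently large in terms of $s$ and $d$. Positive constants $c,C$ depend only on fixed parameters, and $N$ is sufficiently large.

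## III. Ensemble Estimation for Regular Densities

Call a ball $B=B(z,r)$ with $r\le1$ *regular* if $\inf_Bf>0$ and both functions $v\mapsto f_y(z+rv)$ have Hölder norm at most $2\inf_Bf$ on the unit ball. Let $\rho(x)$ be the supremum of the radii of regular balls centered at $x$, or zero if there is none. Every ball inside a regular ball is regular, so $\rho$ is 1-Lipschitz. Put
$$m(x)=f(x)\rho(x)^d .$$
Up to constants, $m(x)$ is the probability of the largest ball around $x$ on which the densities are smooth relative to their size. In particular, $m\le C$.

**Theorem 1.** *Let $0<\alpha\le1/2$ and $\alpha<2s/d$, and suppose that $J=\mathbb E[m(X)^{-\alpha}]<\infty$. For each odd $k$ there are coefficients $|c_j|\le CJ$ such that*
$$\Big|R_k(M)-R_k(\infty)-\sum_{1\le j<\alpha d/2}c_jM^{-2j/d}\Big|\le CJM^{-\alpha}. \tag{3}$$
*If the fixed weights in (1) satisfy*
$$\sum_iw_i=1,\qquad \sum_iw_il_i^{-2j/d}=0\quad(1\le j<\alpha d/2), \tag{4}$$
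*then $\mathbb E(\Phi_k-R_k(\infty))^2\le CJ^2N^{-2\alpha}$. In particular, the MSE is $O(N^{-1})$ whenever $s>d/4$ and $\mathbb E[m(X)^{-1/2}]<\infty$.*

**Proof:** Put $\theta=\alpha d<2s$.

*Lemma 1:* Let $u_0,\dots,u_n$ be functions on a fixed torus, with $n\ge1$, $|u_i|\le1$ and $\|u_i\|_s\le C$. Let $|v_i|\le v$. Then $F(t)=\int\prod_iu_i(x+tv_i)\,dx$ satisfies $\|F\|_\theta\le Cn^C(1+v)^\theta$.

*Proof of Lemma 1:* Let $\phi$ be smooth and even, equal to 1 on $B(0,1/2)$ and supported in $B(0,1)$. Let $S_j$ be the Fourier multiplier $\phi(2^{-j}\,\cdot)$. We have the standard relations
$$\|S_ju\|_s\le C\|u\|_s,\qquad \|(1-S_j)u\|_\infty\le C2^{-js}\|u\|_s,\qquad S_{j-1}(1-S_j)=0 .$$
Let $j_0$ be the least positive integer with $2^{j_0s}\ge n$. For $j\ge j_0$ we have $|S_ju_i|\le1+C/n$. Define $F_j$ by replacing every $u_i$ with $S_ju_i$.

Replacing the factors one at a time writes $F-F_j$ as a sum of $n+1$ integrals $\int U\,(1-S_j)u$. Here $u$ is a translate of one $u_i$ and $U$ is the product of the other factors. Leibniz's rule gives $\|U\|_s\le Cn^{\lceil s\rceil}$. Since $S_{j-1}$ is self-adjoint, we may replace $U$ by $(1-S_{j-1})U$. Hence $|F-F_j|\le Cn^C2^{-2js}$.

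As a function of $t$, $F_j$ has frequencies of size at most $2^jnv$. Bernstein's inequality gives
$$\|F_{j_0}\|_\theta\le C(1+2^{j_0}nv)^\theta,\qquad \|F_{j+1}-F_j\|_\theta\le Cn^C2^{-2js}(1+2^jnv)^\theta .$$
These bounds are summable because $\theta<2s$. This proves the lemma.

We first replace the training size by a Poisson variable of mean $M$. Given $X=x$, the variables $M\mu(B(x,D_i))$, $i\le k$, have density $\frac{M!}{(M-k)!M^k}(1-u_k/M)^{M-k}$ on $0<u_1<\dots<u_k<M$. Under Poisson sampling the density is $e^{-u_k}$. The $L^1$ distance between the two is $O(1/M)$, and the conditional laws of the labels agree. The replacement therefore changes $R_k(M)$ by $O(1/M)$.

Since $\rho$ is Lipschitz, there is a Whitney partition of unity $\{\chi_i\}$ on $\{\rho>0\}$ [16, Thm. 1.4.10]. Each $\chi_i$ is supported in a ball $B(z_i,r_i)$ with $r_i=\rho(z_i)/8$. These balls have bounded overlap, and $|\nabla^j\chi_i|\le C_jr_i^{-j}$. Put $m_i=r_i^d\inf_{B(z_i,4r_i)}f$. The probability of $B(z_i,r_i)$ and the values of $m$ on it are comparable to $m_i$. Thus
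$$\sum_im_i^{1-\alpha}\le CJ. \tag{5}$$

Consider the part of the error in which the test point is weighted by $\chi_i$. Rescale so that $z_i=0$, $r_i=1$ and $\inf_{B(0,4)}f=1$. The training intensity of class $y$ becomes $t^{-d}f_y$, where $t=(Mm_i)^{-1/d}$. Replace $f_y$ by $\tilde\chi f_y+1-\tilde\chi$, where the cutoff $\tilde\chi$ equals 1 on $B(0,2)$ and is supported in $B(0,3)$. Extend the result with period 8. Now $1\le f\le4$ and $\|f_y\|_s\le C$ everywhere. This modification affects the decision at $x\in B(0,1)$ only if $B(x,1)$ contains fewer than $k$ points, which has probability at most $Ce^{-cMm_i}$.

Let $V_1,V_2,\dots$ be a Poisson process of intensity 8, ordered by norm. Generate the training data by keeping $x+tV_j$ with label $y$ with probability $f_y(x+tV_j)/8$, and otherwise discarding it. The weighted error is then $m_i[I_i(t)+O(e^{-cMm_i})]$, where
$$I_i(t)=\sum_y\int\chi_i(x)f_y(x)\,\mathbb P(\text{the first $k$ kept points vote against }y)\,dx .$$
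This defines $I_i$ for all real $t$, and $I_i$ is even because the process is symmetric.

Expand the probability over the index $n$ of the $k$th kept point and over the at most $Cn^k$ patterns of kept points and labels. Given the $V_j$, each term has the form in Lemma 1. Moreover, $n-k$ of its factors are translates of $1-f/8\le7/8$. Therefore
$$\|I_i\|_\theta\le C\sum_nn^C(7/8)^{n-k}\,\mathbb E(1+|V_n|)^\theta\le C .$$
Taylor's theorem gives $I_i(t)=\sum_{0\le 2j<\theta}a_{ij}t^{2j}+O(|t|^\theta)$ for all $t$, with $|a_{ij}|\le C$. Also $\sum_im_iI_i(0)=R_k(\infty)$. Summing over $i$ and using (5) proves (3), with $c_j=\sum_ia_{ij}m_i^{1-2j/d}$.

It remains to bound the variance. Let $Z$ be the $\mu$-measure of the set of test points that have the first training point $X_1$ among their $k$ nearest neighbors. Stone's lemma states that $\mu\{x:\mu(B(x,|x-x'|))\le u\}\le C_du$ for every $x'$ [17, Lemma 6.2]. Take two independent test points and the balls around them that reach $X_1$. The larger of the two ball masses is at most $u$ with probability at most $C_d^2u^2$. Hence $\mathbb EZ^2\le C_d^2\,\mathbb EU_{(k)}^2\le C/M^2$, where $U_{(k)}$ is the $k$th smallest of $M-1$ uniform variables.

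By the Efron–Stein inequality, the error conditional on the training set has variance at most $2M\,\mathbb EZ^2\le C/M$. Testing adds at most $1/(4N)$. Thus $\operatorname{Var}\Phi_k\le C/N$, while (3) and (4) bound the bias by $CJN^{-\alpha}$. ∎

For Gaussian classes, $\rho(x)\ge c/(1+|x|)$, so $\mathbb E[m(X)^{-1/2}]\le C\int f^{1/2}(1+|x|)^{d/2}dx<\infty$. With weights satisfying (4), the basis functions in the experiment of [6] are therefore estimated at the parametric rate.

The proof also covers the setting of [8]. There $f$ is bounded below on a bounded support, and one class is absent within some distance $\delta$ of the boundary. A test point within $\delta/2$ of the boundary is misclassified only if $D_k>\delta/2$, an event of probability $O(1/M)$. Finitely many $\chi_i$ cover the remaining points. So $s>d/4$ suffices there too.

## IV. Ensemble Estimation for Vanishing Densities

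We now drop the moment condition. Suppose that $f$ behaves like $x_1^2+b$ near a hyperplane. Nearest neighbor balls there have radius about $N^{-1/(d+2)}$, so the error rates depend analytically on $b$ up to $b\approx N^{-2/(d+2)}$. Their limits, however, contain a term $b^{3/2}$. This suggests an unavoidable error $N^{-3/(d+2)}$, which the next theorem confirms.

**Theorem 2.** *Let $d\ge5$, $s>0$ and*
$$\gamma=\min\Big\{\frac{s}{s+d},\ \frac3{d+2}\Big\}.$$

*(a) For every odd $k$ and $0<\alpha<\gamma$, the two-member ensemble*
$$\Phi_k=\frac{2^{2/d}\hat R_k(N)-\hat R_k(\lfloor N/2\rfloor)}{2^{2/d}-1}$$
*estimates $R_k(\infty)$ with MSE at most $CN^{-2\alpha}$, uniformly over $\mathcal F_s$.*

*(b) Let $g$ be curved. For each large $N$ there are $P,P'\in\mathcal F_s$ such that*
$$\max_{k\le M\le N}|R_k(M;P)-R_k(M;P')|\le e^{-c\log^2N},\qquad |G(P)-G(P')|\ge\frac{cN^{-\gamma}}{\log^{38}N}.$$
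*Hence every error-rate ensemble has absolute bias at least $cN^{-\gamma}\log^{-38}N$ at $P$ or at $P'$.*

*(c) Let $g$ be curved, and fix any sequence $\hat G_N$ of error-rate ensembles. There is a single $P$ with $C^\infty$ densities, whose mixture is positive exactly on the open unit ball, such that $\limsup_NN^\alpha|\mathbb E\hat G_N-G(P)|=\infty$ for every $\alpha>3/(d+2)$.*

**Proof:** For (a) we may assume $s\le4$, since $\gamma$ is constant for $s\ge4$. We have $\alpha<\min\{1/2,2s/d,4/d\}$, so (3) contains at most the term $j=1$. Part (a) therefore follows from Theorem 1 and the next lemma, which uses the localization of Fefferman and Phong [18].

*Lemma 2:* If $s\le4$ and $0<\alpha<\gamma$, then $\mathbb E[m(X)^{-\alpha}]\le C$ on $\mathcal F_s$.

*Proof of Lemma 2:* At a point $x$ with $f(x)>0$, put
$$\delta=\max\big\{f^{1/s},\ \max_y\|\nabla^2f_y\|^{1/(s-2)}\big\},\qquad r=\delta\,(f/\delta^s)^{1/2}\le\delta ,$$
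omitting the Hessian entry if $s\le2$. Note that $\delta\le C$ and $r^s\le f$.

Since $f_y(x\pm v)\ge0$, the odd part of the Taylor polynomial of $f_y$ at $x$ is bounded in absolute value by its even part plus $C|v|^s$. For $|v|\le r$ this is at most $Cf(x)$, and for $|v|\le\delta$ it is at most $C\delta^s$. Thus, for $j<s$,
$$|\nabla^jf_y(x)|\le Cf(x)r^{-j},\qquad |\nabla^jf_y(x)|\le C\delta^{s-j}. \tag{6}$$
The first bound and $r^s\le f$ show that $B(x,cr)$ is regular. So $m\ge c\delta^{s+d}(f/\delta^s)^{1+d/2}$, and
$$fm^{-\alpha}\le C\delta^{s-\alpha(s+d)}(f/\delta^s)^{1-\alpha(d+2)/2}\le C(f/\delta^s)^{-b}$$
for some $0<b<1/2$.

By the second bound in (6), $\delta$ varies by at most a constant factor on $B(x,c\delta(x))$. Moreover, one of two alternatives holds throughout this ball: either $f\ge c\delta^s$, or $|\partial_e^2f_y|\ge c\delta^{s-2}$ for some fixed $y$ and unit vector $e$. In the second case, each line parallel to $e$ meets $\{f_y\le\varepsilon\delta^s\}$ within the ball in length at most $C\sqrt\varepsilon\,\delta$. In both cases $(f/\delta^s)^{-b}$ has bounded average on the ball. By Vitali's lemma, $\{f>0\}$ is covered by such balls with bounded total volume. This proves the lemma.

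For the lower bounds we construct a family $P_\varphi$ indexed by an angle. As in polynomial approximation arguments [19], we contrast an analytic dependence on the parameter with a singular one. We allow extra parameters for use in Section V.

Choose $[\eta_0,\eta_1]\subset(0,1)\setminus\{1/2\}$ on which $g''$ is continuous and nonzero. Fix an even $q$ with $2\le q<d$, and put $\beta=1+1/q$ and $n=\lceil\log^2N\rceil$. Let $1\le K\le N$, and let $\ell$ be the reciprocal of a positive integer with $N\ell^{s+d}\ge K$. Define $h\le\ell$ and $\lambda$ by
$$N\ell^s(h/\ell)^qh^d=K,\qquad \lambda=n^{-9}(h/\ell)^qK^{-1/2}. \tag{7}$$
Write $\omega=x/|x|$, and let $\vartheta$ be the polar angle of $(x_1,x_2)$. Fix four nonnegative smooth functions:

- $Q$ has period 1, equals $z^q$ for $|z|\le1/4$, and is positive off the integers;
- $w$ equals 1 on $[2,5]$ and is supported in $[1,6]$;
- $\psi$ equals 1 near 0 and is supported in $[-1/4,1/4]$;
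- $\zeta(\omega)$ is a nonzero function of $\omega_1^2+\omega_2^2$ that vanishes when this sum is small.

For a small fixed $\tau>0$, define
$$p(x)=\tau\ell^s|x|^{1-d}w(|x|)\,Q(|x|/\ell),$$
$$v_\varphi(x)=\tau\ell^s|x|^{1-d}\,\lambda V_\varphi(\omega)\sum_{3\le j\ell<4}\psi(|x|/\ell-j),$$
$$V_\varphi(\omega)=\zeta(\omega)\,(2+\cos n\vartheta)^{1/\beta}\sin^2\frac{\vartheta-\varphi}2 .$$
The integral of $v_\varphi$ does not depend on $\varphi$, because a function of period $2\pi/n$ is orthogonal to $\cos(\vartheta-\varphi)$.

The distribution $P_\varphi$ has three parts. The first has density $p$ and posterior $\eta_0$. The second has density $v_\varphi$ and posterior $\eta_1$. The remaining mass follows a fixed smooth background $P^\circ$, supported in some shell $6\le|x|\le R$, with posterior in $[\eta_0,\eta_1]$. Constants may now depend on $\tau$ and $R$.

*Lemma 3:* Uniformly in $\varphi$, we have $G(P_\varphi)=G_0+\Delta\cos n\varphi+o(|\Delta|)$, where $G_0$ does not depend on $\varphi$ and
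$$|\Delta|\ge cn^{-18}\ell^s\big((h/\ell)^qK^{-1/2}\big)^\beta. \tag{8}$$

*Proof of Lemma 3:* Subtract from $g$ its tangent line at $\eta_0$. This changes $G(P_\varphi)$ by a constant. Up to another constant, $G(P_\varphi)=\int H(p,v_\varphi)\,dx$, where
$$H(p,v)=(p+v)\,g\Big(\frac{\eta_0p+\eta_1v}{p+v}\Big).$$
The function $H$ is homogeneous of degree one, has constant sign, and satisfies $|H|\asymp v^2/(p+v)$. There are exactly $1/\ell$ shells in the definition of $v_\varphi$. With $u=\lambda V_\varphi(\omega)$, the radial integral is therefore
$$\tau\ell^s\int H(z^q,u\psi(z))\,dz=\tau\ell^s\big(C_0u^\beta+O(u^2)\big),\qquad C_0=\int_{\mathbb R}H(z^q,1)\,dz\ne0 .$$
Next, $\int V_\varphi^\beta\,d\omega$ equals a constant plus $c\,b_n\cos n\varphi$, where
$$b_n=\int_0^{2\pi}\Big|\sin\frac\vartheta2\Big|^{2\beta}\cos n\vartheta\,d\vartheta=\frac{(-1)^n\,2\pi\,\Gamma(2\beta+1)}{4^\beta\,\Gamma(\beta+1+n)\,\Gamma(\beta+1-n)} .$$
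Since $1<\beta\le3/2$, the reflection formula gives $|b_n|\asymp n^{-1-2\beta}\ge n^{-4}$. Thus $|\Delta|\ge c\ell^s\lambda^\beta n^{-4}$, which implies (8). The remainder $O(\ell^s\lambda^2)$ is $o(|\Delta|)$ because $\lambda\le n^{-9}$. This proves the lemma.

*Lemma 4:* As a function of $\varphi$, every $K$-neighbor mean has $j$th Fourier coefficient of modulus at most $Ce^{-|j|}$.

*Proof of Lemma 4:* For a test point $x$, let $\nu_y(r)$ be the integral of $f_y$ over the sphere of radius $r$ around $x$. Put $Z(r)=\int_0^r(\nu_0+\nu_1)$. The first $k$ distances and labels have density
$$\frac{M!}{(M-k)!}\,(1-Z(r_k))^{M-k}\prod_{i\le k}\nu_{y_i}(r_i),\qquad r_1<\dots<r_k. \tag{9}$$
So (2) is a trigonometric polynomial in $\varphi$, given by the same formula for complex $\varphi$. By shifting the contour, it suffices to bound it by $C$ on $|\operatorname{Im}\varphi|\le1$. In this strip $\int|f_y|\le C$ and $Z(\infty)=1$. We need only bound the $L^1$ norm of (9) for $1\le|x|\le R$.

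Write $\nu_y=\sigma_y+\epsilon_y$, where $\epsilon_y$ comes from $v_\varphi$ and $\sigma_y\ge0$ from the other two parts. If the sphere meets the support of $v_\varphi$, we claim that
$$|\epsilon_y|\le C\ell^s\lambda r^{d-1},\qquad \sigma_y\ge c\ell^s\min(1,r/\ell)^qr^{d-1}. \tag{10}$$
The first bound is immediate. For the second, let $t$ be the norm of a uniform point of the sphere. Its range has length $2\min(r,|x|)\ge cr$ and meets $[2.75,4]$. The range therefore meets $[2,5]$ in an interval of length at least $cr$. The variable $z=(t^2-|x|^2-r^2)/(2r|x|)$ has density proportional to $(1-z^2)^{(d-3)/2}$. On the middle third of that interval, $1\pm z\ge c$ and $dz/dt\ge c/r$, so $t$ has density at least $c/r$. Finally, $Q(t/\ell)$ has average at least $c\min(1,r/\ell)^q$ on any interval of this length. This proves (10).

Put $A(r)=\int_0^r(|\nu_0|+|\nu_1|)$ and $\delta(r)=A(r)-\operatorname{Re}Z(r)$. We use the inequality
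$$|\sigma+\epsilon|-\operatorname{Re}(\sigma+\epsilon)\le|\epsilon|^2/(2\sigma),\qquad\sigma>0 .$$
For $r\ge h$, (7) and (10) give $|\epsilon_y|\le Cn^{-9}K^{-1/2}\sigma_y$. Since $q<d$, the radii below $h$ contribute to $\delta$ at most
$$C\ell^s\lambda^2\int_0^h(\ell/r)^qr^{d-1}dr\le Cn^{-18}/N .$$
For large $N$ it follows that $\delta\le\varepsilon A+1/N$ at every radius, where $\varepsilon=1/(100K)$.

If $A\le1/4$, then $(\operatorname{Im}Z)^2\le2A\delta$ and $1-\operatorname{Re}Z\ge3/4$. Hence $|1-Z|\le1-A+2\delta$. If $A>1/4$, then $|1-Z|\le A(\infty)-A=1+\delta(\infty)-A$, and $\delta(\infty)\le2\varepsilon+2/N\le8\varepsilon A+2/N$. In both cases
$$|1-Z|\le1+2/N-(1-8\varepsilon)A .$$
By the beta integral, the $L^1$ norm of (9) is
$$k\binom Mk\int A^{k-1}|1-Z|^{M-k}\,dA\le(1+2/N)^M(1-8\varepsilon)^{-k}\le9 .$$
This proves the lemma.

We now prove (b). Take a radial background on $6\le|x|\le7$ with posterior $\eta_0$. Then $P_{\varphi+2\pi/n}$ is a rotation of $P_\varphi$. Distances are invariant under rotation, so every $K$-neighbor mean has period $2\pi/n$. By Lemmas 3 and 4, the distributions $P=P_0$ and $P'=P_{\pi/n}$ satisfy
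$$|\mathbb E_P\xi-\mathbb E_{P'}\xi|\le Ce^{-n}\ \text{ for all means (2)},\qquad |G(P)-G(P')|\ge|\Delta|. \tag{11}$$

Take $q=2$ and $K=n$. Then (11) covers the error rates with $k\le n$. For $k>n$, the posterior stays on one side of $1/2$ and away from it. Hoeffding's inequality puts $R_k(M)$ within $e^{-cn}$ of the smaller class prior, which does not depend on $\varphi$.

If $\gamma=3/(d+2)$, choose $\ell=1$. Otherwise $s<4$, and we choose $1/\ell=\lfloor(N/K)^{1/(s+d)}\rfloor$, so that $h\asymp\ell$. In either case (8) gives $|\Delta|\ge cn^{-19}N^{-\gamma}$.

It remains to check smoothness. We always have $\|p\|_s\le C$. If $s<4$, then $\|v_\varphi\|_s\le C\lambda n^4\le C$. If $\ell=1$, then $\lambda\le N^{-q/(q+d)}$ for every $K$ and every admissible $q$, so $v_\varphi\to0$ in $C^\infty$. Dilating by $1/7$ puts both distributions in $\mathcal F_s$ without changing $G$ or the error rates. The statement about bias follows because $e^{-c\log^2N}$ is smaller than every power of $1/N$.

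For (c), let $\mathcal X$ consist of the distributions with $C^\infty$ densities that vanish outside the unit ball and satisfy $\eta_0f\le f_1\le\eta_1f$. This is a complete metric space in the $C^\infty$ topology, and each bias $B_N(P)=\mathbb E\hat G_N-G(P)$ is continuous on it. Fix $\alpha>3/(d+2)$. We show that the closed sets $\{\sup_NN^\alpha|B_N|\le j\}$ have empty interior.

Any nonempty open set $U\subset\mathcal X$ contains a distribution $P^\circ$ that vanishes on a small ball inside the unit ball, obtained by slightly contracting one of its members. Choose coordinates in which this small ball is $B(0,6)$. Use $P^\circ$ as the background, with $q=2$, $K=n$ and $\ell=1$. For small fixed $\tau$ and all large $N$, every $P_\varphi$ lies in $U$. By Lemmas 3 and 4 and the Hoeffding bound, the $n$th Fourier coefficient of $B_N(P_\varphi)$ has modulus at least $cn^{-19}N^{-3/(d+2)}$. So $\sup_NN^\alpha|B_N|$ is unbounded on $U$.

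Positivity of $f$ on the open unit ball defines a dense $G_\delta$ subset of $\mathcal X$. Baire's theorem, applied over all integers $j$ and rational $\alpha$, gives the required $P$. ∎

## V. Estimation from Larger Neighborhoods

Majority votes discard the distances and most of the label information. We now allow arbitrary functions of both. For even $q\ge2$ and $0<\kappa<1$, define
$$e_q(\kappa)=(q+1)\Big(\frac{1-\kappa}{q+d}+\frac\kappa{2q}\Big).$$
With $q$ ranging over the even integers in $[2,d)$, put
$$e(\kappa)=\min_qe_q(\kappa),\qquad \kappa_d=\max_q\frac{q\,(d-q-2)}{(q+1)(d-q)} .$$
Solving $e_q(\kappa)=1/2$ shows that $e(\kappa)-1/2$ has the sign of $\kappa-\kappa_d$. For $d\ge5$ there is an even $q$ with $(d+1)/3\le q+1\le(d+1)/2$. This choice gives
$$\kappa_d>1-\frac1{q+1}-\frac2{d-q}\ge1-\frac6{d+1}.$$
The choice $q=4$ gives $\kappa_d\ge8/15$ for $d\ge10$.

**Theorem 3.** *Let $d\ge5$, $0<\kappa<1$ and $K=\lfloor N^\kappa\rfloor$.*

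*(a) If $g$ is curved, then for every $s>0$, every $K$-neighbor estimator has absolute bias at least $cN^{-e(\kappa)}\log^{-36}N$ somewhere in $\mathcal F_s$.*

*(b) If $g\in C^2[0,1]$ and $s\ge4d^2/(1-\kappa)$, there is a $K$-neighbor estimator whose root MSE on $\mathcal F_s$ is at most*
$$CN^{-1/2}+C\big(N^{-\kappa}+N^{d/s-e(\kappa)}\big)\log^2N .$$

*In particular, let $d\ge10$ and let $g\in C^2[0,1]$ be non-affine. If $\kappa<\kappa_d$, no $K$-neighbor estimator has MSE $O(N^{-1})$ uniformly over $\mathcal F_s$, for any $s$. If $\kappa>\kappa_d$, one does for every sufficiently large $s$.*

**Proof:** For (a), take $\ell=1$ and the minimizing $q$ in the construction of Section IV, with the radial background. Then $h=(K/N)^{1/(q+d)}$, and (8) gives $|\Delta|\ge cn^{-18}N^{-e(\kappa)}$. The class of means (2) is invariant under dilation, so the claim follows from (11).

For (b), let $W$ be a bounded function such that $\int_{|v|<1}W(|v|)T(v)\,dv=T(0)$ for every polynomial $T$ of degree less than $s$. Use $N$ training samples, and put $h_0=N^{-1/s}$. At a test point $x$, set $H=\min(D_K,h_0)$, and let $n$ now denote the number of neighbors with $D_i<H$. Define
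$$S_y=\sum_{i\le n}W(D_i/H)\mathbf 1\{Y_{(i)}=y\},\qquad \hat\eta=\frac{S_1^+}{S_0^++S_1^+},$$
with $0/0=0$. We use the usual one-step correction, averaging $g(\hat\eta)+g'(\hat\eta)(Y-\hat\eta)$ over the $N$ held-out samples. This is a $K$-neighbor estimator.

Given the training data, its variance is $O(1/N)$ and its bias is at most $C\int f(\hat\eta-\eta)^2$. By Minkowski's inequality, it suffices to bound
$$\int f(x)\,\|\hat\eta(x)-\eta(x)\|_{L^4}^2\,dx, \tag{12}$$
where the norm is over the training data.

Given $(H,n)$, the $n$ inner points, taken in random order, are independent draws from $P$ restricted to $B(x,H)$. Put $\bar f=\mu(B(x,H))/H^d$. For $n\ge1$, the variable $\hat f_y=\bar fS_y/n$ has conditional mean $f_y(x)+O(1/N)$ and centered $L^4$ norm at most $C\bar f/\sqrt n$. We also have
$$f\,(\eta-\hat\eta)=(1-\hat\eta)(f_1-\hat f_1^+)-\hat\eta\,(f_0-\hat f_0^+).$$
So the conditional $L^4$ norm of $f(\hat\eta-\eta)$ is at most
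$$C\big(\bar f/\sqrt{n+1}+1/N\big). \tag{13}$$
This holds for $n=0$ too, because the reproducing property of $W$ gives $f(x)\le C(\bar f+1/N)$.

We split into events determined by $(H,n)$. If (13), restricted to such an event, has $L^4$ norm at most $\sigma$, then the event contributes at most $\min(f,\sigma^2/f)\le\sigma$ to the integrand of (12).

First consider $H=h_0$, and put $\mu_0=\mu(B(x,h_0))$. If $\mu_0>2K/N$, this event has probability at most $e^{-cK}$. Otherwise, the bound $\mathbb E(1+\mathrm{Bin}(N,\mu_0))^{-2}\le C(N\mu_0)^{-2}$ lets us take $\sigma=C\sqrt K/(Nh_0^d)\le CN^{-1/2}$.

Next consider $H<h_0$, so that $n=K-1$. Outside an event of probability $2e^{-cK}$, the ball $B(x,H)$ has mass between $K/(2N)$ and $2K/N$. Then $h/2<H\le h$ for one of $O(\log N)$ values $h=2^{-j}h_0$. Fix such a value and put $F=K/(Nh^d)$. We have $\bar f\asymp F$, so we may take $\sigma=CF/\sqrt K$. This case can occur only for $x$ in
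$$E=\{x:|x|\le1,\ \sup\nolimits_{B(x,h)}f\ge cF\}.$$
Let $c_1$ be a small constant. The part of $E$ where $f>c_1F$ contributes at most $C/K$ to (12). The rest contributes at most
$$C\sum_u\frac{F\,|E_u|}{Ku},\qquad E_u=\{x\in E:f(x)\le uF\}, \tag{14}$$
where $u$ runs over the $O(\log N)$ values $2^{-j}c_1\ge K^{-1/2}$.

To bound the volume $|E_u|$, cover the unit ball by $Ch_0^{-d}$ cubes of side $h_0$. On the $2h_0$-neighborhood of each cube, choose a polynomial $T$ of degree less than $s$ with $f<T\le f+C/N$. By equivalence of norms, there is a fixed finite set of directions such that the supremum of any such polynomial on a ball is at most $C$ times its supremum on the diameters in these directions.

Let $x\in E_u$ lie in the cube. Since $uF\ge\sqrt K/N$, one of these directions $v$ gives a polynomial $a(t)=T(x+tv)$ with
$$a(0)\le2uF,\qquad \sup_{|t|\le h}a\ge cF,\qquad 0<a\le C\ \text{ on }[-h_0,h_0].$$
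Let $z_i$ be its complex roots and $a_*$ its leading coefficient. Because the degree is bounded,
$$\sup_{|t|\le r}|a(t)|\asymp|a_*|\prod_i\max(r,|z_i|)\qquad(r\ge0).$$
Let $q$ be the number of roots with $|z_i|\le h$. None of these is real, so $q$ is even. Comparing $r=0$ with $r=h$ shows that $q\ge2$ if $c_1$ is small, and that $\min_i|z_i|\le Chu^{1/q}$. Comparing $r=h$ with $r=h_0$ shows that $F\le C(h/h_0)^q$.

On each line in direction $v$ within a cube, these points $x$ therefore lie within $Chu^{1/q}$ of one of fewer than $s$ locations. By Fubini's theorem, the part of $E_u$ with a given $q$ has volume at most $C(h/h_0)u^{1/q}$. The bound on $F$ gives $h\ge ch_0(K/N)^{1/(q+d)}$. Since $u\ge K^{-1/2}$, this part contributes to each term of (14) at most
$$C\,\frac{Fh}{h_0}\,K^{-\frac{q+1}{2q}}\le Ch_0^{-d}\Big(\frac KN\Big)^{\frac{q+1}{q+d}}K^{-\frac{q+1}{2q}}\le CN^{d/s-e_q(\kappa)} .$$
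For $q<d$ we have $e_q(\kappa)\ge e(\kappa)$. For $q\ge d$ we have $e_q(\kappa)\ge\frac12+\frac{1-\kappa}{2d}$, while $d/s\le\frac{1-\kappa}{4d}$. Summing over $q$, $u$ and $h$ proves (b).

The last assertion follows because $\kappa_d>1/2$ for $d\ge10$, and $e(\kappa)-1/2$ has the sign of $\kappa-\kappa_d$. ∎

## VI. Numerical Results

The table evaluates the theorems for the target $R_k(\infty)$ over $\mathcal F_s$ as $s\to\infty$. No simulation is involved. An MSE exponent of 1 is the parametric rate.

| | $d=10$ | $d=20$ | $d=100$ |
|---|---|---|---|
| Classical MSE exponent without an ensemble, $4/d$ | 0.400 | 0.200 | 0.040 |
| Best exponent of an error-rate ensemble, $6/(d+2)$ | 0.500 | 0.273 | 0.059 |
| Best exponent with $\sqrt N$ neighbors, $2e(1/2)$ | 0.982 | 0.833 | 0.646 |
| Critical neighborhood exponent, $\kappa_d$ | 0.533 | 0.741 | 0.943 |

In dimension 10, the setting of the experiment in [6], an ensemble has MSE $O(N^{-1})$ for Gaussian classes. Over smooth compactly supported densities, the best error-rate ensemble guarantees only $N^{-1/2+o(1)}$.

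## VII. Conclusion

Direct ensembles need less smoothness than was known, but they need some control of the zeros of the density. Under a moment condition, smoothness above $d/4$ gives the parametric rate for each $k$-NN basis function. Without it, for $d\ge5$, error-rate ensembles cannot improve the worst-case MSE exponent beyond $6/(d+2)$. General neighbor averages reach the parametric rate only if they use more than $N^{1-6/(d+1)}$ neighbors.

The lower bounds concern averages of neighbor statistics with deterministic, polynomially bounded weights. They do not cover procedures that use the joint geometry of the whole sample. For $5\le d\le9$, Theorem 3 places the critical neighborhood exponent between $\kappa_d$ and $1/2$ without determining it.
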